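# Cumulative Incidence Estimation in Biobank Studies with Missing Death Records: Identification and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the cumulative incidence function (CIF) from biobank data use death records to correct for delayed entry and competing mortality. The recent estimator of Zucker and Gorfine works when few cases die during follow-up, but it needs the deaths that do occur to be recorded. We determine how far this requirement can be relaxed. We assume that the disease history at recruitment is complete, that entry age and follow-up length are independent of the life course and of its recording, and that follow-up registers some nonfatal event, such as incident diagnosis, at a positive rate at every age. The CIF below the maximum recruitment age is then identified even if no death is ever recorded.

Suppose each death is missed with probability at most $\eta$, possibly informatively, and that $n$ participants are followed for about a fraction $w\in[1/n,1]$ of the recruitment age range. With bounded death hazards, and entry and event densities bounded below, the minimax error is of order
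$$
\sqrt{\frac{\log n+1/w}{n}}+\Big(\frac{\eta}{nw}\Big)^{1/3}+\min\Big\{\eta,\frac1{\sqrt{nw^3}}\Big\}.
$$
An explicit estimator attains this rate. It obtains mortality from the incident events and incidence from the prevalent ones. For continuous densities, complete diagnosis records, no death records and a common follow-up length with $n^{-1/3}\ll w\ll n^{-1/7}$, we also find the sharp asymptotic variance.

**Keywords:** Illness-death model, left truncation, prevalent cases, incomplete death linkage, minimax lower bound

## 1 Introduction

### 1.1 Setup and Related Works

We study how accurately the incidence of a disease can be estimated from a biobank whose death records are incomplete or absent. The setting is the illness-death model on the age scale. Write $T_2$ for the age at death and $T_1$ for the age at diagnosis, with $T_1=\infty$ for a person who is never diagnosed. People enter the biobank at ages in $[R_L,R_U]$, provided they are alive. The target is
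$$
G(t)=\Pr(T_1\le t\mid T_2>R_L).
$$
A case is prevalent if the diagnosis precedes recruitment, and incident if it occurs during follow-up.

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, uses incident cases only. Chang and Tzeng (2006), Vakulenko-Lagun et al. (2017) and Gorfine et al. (2025) bring in prevalent cases, but count a case only when the death is observed. Zucker and Gorfine (2026), hereafter ZG, removed this restriction and so covered diseases with long survival.

All these methods regard a participant under follow-up as alive until a death is recorded. This is wrong when death registration or linkage is incomplete; Brenner and Hakulinen (2009) examine the consequences for cancer survival. The usual remedies use outside information, such as life tables (Štupnik and Pohar Perme, 2016) or tracing studies (Lawless and Cook, 2019). National life tables, however, describe biobank volunteers poorly (Fry et al., 2017).

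We ask what can be done with the biobank alone. Consider two participants of the same attained age, one recruited a year ago and the other five years ago. The second has had four more years in which to die unnoticed, and the dead receive no diagnoses. Under ZG's independence assumption, the difference between their diagnosis rates therefore measures mortality. Once mortality is known, recently diagnosed prevalent cases give the incidence.

Both steps have precedents. Estimating survival by comparing later records of staggered cohorts is the principle of capture-recapture and band-recovery models (Cormack, 1964; Jolly, 1965; Seber, 1965, 1970), which have finitely many release occasions. The same multiplicative structure appears in double truncation (Efron and Petrosian, 1999) and the continuous chain ladder (Mammen et al., 2015). Hoshino et al. (2026) also recover a shape first and a scale afterwards, in a problem with missing censoring times. Weighting prevalent cases to recover incidence is developed by Keiding et al. (1989) and Carone et al. (2012), who have mortality data.

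To our knowledge, no minimax theory is available for the biobank CIF with missed deaths. Two features drive it. Entry ages are continuous, so nobody is known to be alive at exactly age $R_L$ without also being selected for later survival. Follow-up is shorter than the recruitment range, so distant ages can be compared only through a chain of overlapping cohorts.

### 1.2 Contributions

All results assume complete baseline histories and the independence model of Section 2.1, and concern ages below $R_U$.

1. We show that the CIF is identified with no death records, provided some nonfatal event is recorded in every age range (Theorem 1). The ZG estimator can be inconsistent in this situation.
2. Under the boundedness conditions A1–A4, we find the minimax rate jointly in the sample size, the follow-up length and the fraction of missed deaths (Theorems 2 and 3). The upper bound allows incident diagnoses to be informatively under-recorded as well. The lower bound holds even when all of them are recorded.
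3. For continuous densities, complete diagnosis records, no death records and a range of short follow-up lengths, we obtain the sharp asymptotic variance (Theorem 4).

The proofs are in the Supplementary Material.

## 2 CIF Estimators

### 2.1 Preliminaries

Shift and rescale age so that $R_L=0$ and $R_U=1$. Onset ages may then be negative. The symbols $\Pr$ and $E$ refer to the population, conditionally on $T_2>0$. Put $S(u)=\Pr(T_2>u)$ and $\Lambda=-\log S$.

A life course is $X=(T_1,T_2,T_3,D)$. The indicator $D$ equals 1 if the death would be recorded should it fall within follow-up. We set $T^\circ=T_2$ if $D=1$ and $T^\circ=\infty$ otherwise. The variable $T_3$ is the age at a nonfatal *marker event* that follow-up would record. Each of $T_1$ and $T_3$ is either infinite or less than $T_2$.

With a complete diagnosis registry one can take $T_3=T_1$. With an incomplete one, $T_3=T_1$ for captured diagnoses and $T_3=\infty$ for the rest. The marker may also be a different disease. The components of $X$ may be dependent.

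As in ZG, the life course $X$, the recruitment age $R$ and the follow-up length $W$ are independent, and a person participates if $R<T_2$. For each of $n$ independent participants we observe:

- $R$ and $W$;
- $T_1$, if $T_1<R$;
- $T_3$, if $R<T_3\le R+W$;
- $T^\circ$, if $T^\circ\le R+W$.

ZG's setting corresponds to $T_3=T_1$ and $D\equiv1$. Let $\Pr^*$ and $E^*$ refer to participants, and let $h$ be the unknown density of $R$ among them. For $g\ge0$,
$$
E^*[g(X,R)]=E\int_0^1 g(X,r)\,I(r<T_2)\,\frac{h(r)}{S(r)}\,dr. \tag{1}
$$

Fix a constant $L\ge150$; this value only ensures that the examples in the lower bounds are admissible. For $w\in(0,1]$ and $\eta\in[0,1]$, let $\mathcal P(w,\eta)$ consist of the laws satisfying the following conditions.

**A1.** $h\ge1/L$ on $[0,1]$, and $w\le W\le Lw$.

**A2.** $T_2$ has a hazard $\lambda\le L$ on $(0,2]$. Given $T_1=s<\infty$, it has a hazard at most $L$ on $(\max(s,0),2]$.

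**A3.** $T_3$ has a density $\varphi\ge1/L$ on $(0,2]$.

**A4.** $\Pr(D=0\mid T_1,T_2)\le\eta$.

Let $\mathcal P^\circ(w,\eta)$ be the subclass with $T_3=T_1$. No Markov property and no smoothness of the hazards or densities is assumed. The case $\eta=1$ includes a biobank with no death records.

We fix $t\in(0,1)$ and define
$$
\rho_0=\sqrt{\frac{\log n+1/w}{n}},\qquad
\rho_1=\rho_0+\Big(\frac\eta{nw}\Big)^{1/3},\qquad
\rho_2=\frac1{\sqrt{nw^3}},\qquad
\rho=\rho_1+\min(\eta,\rho_2).
$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $L$, $t$, the integer $M$ introduced below and, where one appears, the confidence level.

### 2.2 The Estimator of Zucker and Gorfine

ZG give an observed case with onset age $s$ the mass $1/\{n\widehat B(s)\}$, where
$$
\widehat B(s)=\frac1n\sum_{j=1}^n\widehat S_{T_2}(R_j)^{-1}\,\widehat S_{T_2|T_1}(R_j\mid s)\,\widehat S_W\big((s-R_j)_+\big).
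$$
The three factors estimate overall survival, survival after diagnosis and the survival function of $W$.

Consider the *exponential law*: everyone is healthy at age 0, the onset hazard is 1, the death hazard is 1 in both states, $T_3=T_1$ and $h\equiv1$. Here $G(t)=\int_0^te^{-2s}ds$. By (1), the onset age of a participant recruited at $r$ has density $e^{-2s+\min(r,s)}$.

If no death is recorded, the first two factors in $\widehat B$ equal 1, and $\widehat B(s)$ converges uniformly to $\Pr^*(R+W>s)$. The ZG estimator then converges to
$$
\int_0^te^{-2s}\,E^*\big[e^{\min(R,s)}\mid R+W>s\big]\,ds>G(t).
$$

### 2.3 Identification

A marker event after age $r$ implies survival beyond $r$. Hence (1) gives, for an interval $A\subset(r,r+w]$,
$$
\Pr{}^*(T_3\in A\mid R=r)=\frac{\Pr(T_3\in A)}{S(r)}. \tag{2}
$$
The left side is observable without knowing who is alive.

**Theorem 1.** *In the model of Section 2.1, replace A1–A4 by the following: $h>0$ on $(0,1)$, $W\ge w>0$, and $\Pr(T_3\in A)>0$ for every nonempty open interval $A\subset(0,1)$. Then the law of the data, with all death records deleted, determines $\Pr(T_1\le t',T_2>u)$ for all $t'<1$ and $0\le u<1$. In particular, it determines $G$ below age 1.*

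### 2.4 The Proposed Estimator

Choose an integer $M\ge3$ and set
$$
b=\frac1{\lceil M/w\rceil},\qquad \ell_0=\min\{1-t,\,(nw\eta^2)^{-1/3}\},\qquad \ell=\frac b{\lceil b/\ell_0\rceil}.
$$
Divide the age axis into *blocks* $I_j=(jb,(j+1)b]$, $j\ge0$. Divide each block in $(0,1]$ into *cells* of length $\ell$. Age 0 is assigned to the first block and the first cell.

**Step 1: recorded deaths.** Let $Y(u)=\#\{i:R_i<u\le\min(R_i+w,T_i^\circ)\}$. The Nelson-Aalen estimator based on the recorded deaths is
$$
\widehat A(a)=\sum_{i:\,T_i^\circ\le\min(a,R_i+w)}\frac1{Y(T_i^\circ)}.
$$
If $\eta\le\rho_2$, put $\widehat S=e^{-\widehat A}$ and go to Step 3.

**Step 2: mortality from marker events.** For $0\le k<1/b$ and $1\le m\le M-1$, let
$$
N_{km}=\#\{i:R_i\in I_k,\ T_{3i}\in I_{k+m}\}.
$$
These counts are observed because $Mb\le w$. For an age $a$ in a cell $J\subset I_j$, let
$$
Z_m(a)=\frac{\sum_{i:R_i\in J}I(T_{3i}\in I_{j+m})\,e^{\widehat A(a)-\widehat A(R_i)}}{\#\{i:R_i\in J\}}.
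$$
By (2), this estimates $\Pr(T_3\in I_{j+m})/S(a)$. Define
$$
c_m=\frac{12\,(m-M/2)}{M(M-1)(M-2)},\qquad d_m=\sum_{m'=m+1}^{M-1}c_{m'},
$$
$$
\widehat\Lambda(a)=\sum_{m=1}^{M-2}d_m\log\frac{Z_m(a)}{Z_m(0)}-\sum_{k<j}\sum_{m=1}^{M-1}c_m\log N_{km}. \tag{3}
$$
Put $\widehat S(a)=\min\{2,e^{-\widehat\Lambda(a)}\}$, and $\widehat S(a)=1$ if (3) is undefined. For $M=3$,
$$
e^{-\widehat\Lambda(a)}=\frac{Z_1(0)}{Z_1(a)}\prod_{k<j}\frac{N_{k2}}{N_{k1}},
$$
where the product removes the unknown age pattern of the marker.

**Step 3: incidence from prevalent cases.** Let
$$
s_i=\max(T_{1i},0),\qquad \chi_i=I(T_{1i}\le t,\ s_i<R_i\le s_i+\ell).
$$
When $\chi_i=1$, the age $x_i=\min(T_i^\circ,s_i+\ell)$ is observed, and $n_i=\#\{j:s_i<R_j\le x_i\}$ is at least 1. The proposed estimator is
$$
\widehat G(t')=\sum_{i:\,\chi_i=1}I(T_{1i}\le t')\,\frac{\widehat S(R_i)}{n_i},\qquad t'\le t. \tag{4}
$$

**Theorem 2.** *For $n\ge2$, $w\in[1/n,1]$ and $\eta\in[0,1]$,*
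$$
\sup_{\mathcal P(w,\eta)}E^*\sup_{t'\le t}\big|\widehat G(t')-G(t')\big|\le C\rho .
$$

The estimator does not use $L$. It does use the bound $\eta$, and the choice $\eta=1$ is always valid. By Markov's inequality, $\widehat G\pm C\rho/\alpha$ is a simultaneous confidence band of level $1-\alpha$ over $\mathcal P(w,\eta)$.

## 3 Lower Bounds for CIF Estimators and Confidence Intervals

Neither the rate in Theorem 2 nor the order of the band width can be improved, even at a single age and with a complete diagnosis registry.

**Theorem 3.** *Let $n\ge2$, $w\in[1/n,1]$ and $\eta\in[0,1]$.*

*(a) Every estimator $\widetilde G$ satisfies*
$$
\sup_{\mathcal P^\circ(w,\eta)}E^*\big|\widetilde G-G(t)\big|\ge c\rho .
$$

*(b) Let $\alpha<1/2$. Every confidence interval for $G(t)$ with coverage at least $1-\alpha$ throughout $\mathcal P^\circ(w,\eta)$ has expected length at least $c\rho$ under the exponential law with all deaths recorded.*

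*Both statements hold for any fixed, known distribution of $W$ on $[w,Lw]$.*

The term $\rho_0$ is present even with perfect records, and we claim no novelty for it. Its logarithm reflects the empty risk set at $R_L$, the obstruction behind the integrability condition of Woodroofe (1985). The other two terms are the price of missed deaths. Over the class A1–A4 they have three consequences.

- For fixed $w$ and any fixed $\eta>0$, the minimax rate is $n^{-1/3}$. Allowing one percent of the deaths to be missed gives the same rate as having no death records.
- For fixed $w$, missed deaths leave the rate unchanged exactly when $\eta=O\{(\log n)^{3/2}n^{-1/2}\}$.
- For fixed $\eta>0$, uniformly consistent estimation is possible exactly when $nw^3\to\infty$. With $\eta=0$ the condition is $nw\to\infty$.

The cube of $w$ appears because the chain in (3) has about $1/w$ links, each based on about $nw^2$ events.

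## 4 The Sharp Variance under Short Follow-Up

Suppose that no deaths are recorded and that $W\equiv w=w_n$, where
$$
nw^3\to\infty,\qquad nw^7\to0. \tag{5}
$$
In this range $\rho_2$ tends to zero and dominates the other terms.

Fix a law $P$ of $(X,R)$ satisfying A1–A3, with $D\equiv0$, $h$ continuous on $[0,1]$ and $\varphi$ continuous on $[0,2]$. Write $P_n\to P$ if the laws $P_n$ have $D\equiv0$ and satisfy A1–A3 with $2L$ in place of $L$, and if $h_n\to h$ uniformly on $[0,1]$ and $(\varphi_n,S_n,G_n)\to(\varphi,S,G)$ uniformly on $(0,2]$. Define
$$
\sigma^2=12\int_0^t\frac{\{G(t)-G(u)\}^2\,S(u)}{h(u)\,\varphi(u)}\,du .
$$

**Theorem 4.** *Assume (5) and the conditions on $P$ just stated.*

*(a) Under every sequence $P_n\to P$, the estimator (4) with $\eta=1$ satisfies*
$$
\sqrt{nw^3}\,\{\widehat G(t)-G_n(t)\}\xrightarrow{d}N\Big(0,\ \frac{M^2}{(M-1)(M-2)}\,\sigma^2\Big).
$$

*(b) Suppose $T_3=T_1$ under $P$. For every estimator sequence $\widetilde G_n$ and every $z>0$,*
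$$
\sup_{P_n\to P}\ \liminf_{n\to\infty}\ \Pr{}^*_n\Big(\sqrt{nw^3}\,\big|\widetilde G_n-G_n(t)\big|>z\Big)\ge\Pr\big(|N(0,\sigma^2)|>z\big),
$$
*even if the supremum is restricted to sequences with $T_3=T_1$.*

The factor in (a) tends to 1 as $M$ grows, so $\sigma^2$ is the sharp local minimax variance when $T_3=T_1$. The estimator does not use the completeness of the diagnosis registry. In the range (5), knowing that the registry is complete thus brings no first-order gain.

## 5 Concluding Remarks

ZG showed that the CIF can be estimated from all cases without following most of them until death. Under their independence assumption, extended to the recording process, and conditions A1–A3, death records can be dispensed with altogether. For fixed follow-up the cost is a cube-root rate, and for short follow-up the sample size must exceed the order of $w^{-3}$.

The method rests heavily on independence. Recording may depend on age and on the life course, but not on the entry age. A decline in the marker rate with time since recruitment would be read as mortality. We have not treated ages beyond $R_U$, adaptation to an unknown $\eta$, or the sharp constant outside (5). We report no simulations or data analysis.

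---

# Supplementary Material

## S1 Proof of Theorem 1

Take two models with the same law of the data. Call $r\in(0,1)$ *good* if their conditional laws given $R=r$, in the versions supplied by (1), coincide. Almost every $r$ is good.

Let $r<r'<\min(1,r+w)$ be good. Applying (2) at $r$ and $r'$ with $A=(r',\min(1,r+w))$ shows that the models agree on $S(r')/S(r)$. Any two good points are joined by a finite chain of such pairs, and $S(r)\to1$ as $r\downarrow0$. Hence the models agree on $S$ at every good point. For good $r$ and Borel $A\subset(-\infty,r)$, they therefore agree on
$$
\Pr(T_1\in A,\ T_2>r)=S(r)\Pr{}^*(T_1\in A\mid R=r).
$$

Choose good points $u<r_1<\dots<r_K$ with $r_K>t'$, and put $r_0=-\infty$. The models agree on
$$
\sum_{k=1}^K\Pr(T_1\le t',\ r_{k-1}\le T_1<r_k,\ T_2>r_k).
$$
Let $r_1\downarrow u$ and let the other gaps tend to zero. The first grid point above $T_1$ then tends to $\max(T_1,u)$ from above. Since $T_2>T_1$ when $T_1$ is finite, the sum converges to $\Pr(T_1\le t',T_2>u)$. ∎

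## S2 Proof of Theorem 2

### Preliminaries

Write $\|\cdot\|$ for the $L^2(\Pr^*)$ norm. We have $w/(M+1)\le b\le w/M$ and $\min(b,\ell_0)/2\le\ell\le\min(b,\ell_0)$. Thus $t+\ell\le1$ and $\ell\ge c\min\{w,(nw\eta^2)^{-1/3}\}$. It follows that
$$
\eta\ell+(n\ell)^{-1/2}\le C\rho_1,\qquad (nw\ell)^{-1/2}\le C(\rho_1+\sqrt w\,\rho_2). \tag{S.1}
$$
Also $\rho_1\le C$ because $nw\ge1$, and $S\ge e^{-L}$ on $[0,1]$.

Put $F_k=\Pr(T_3\in I_k)$ and $\nu_k=\int_{I_k}h/S$. By (2), A1 and A3,
$$
E^*N_{km}=n\nu_kF_{k+m}\ge nb^2/L^2 .
$$
Define
$$
\xi_{km}=\frac{N_{km}}{E^*N_{km}}-1,\qquad \beta_k=\sum_mc_m\xi_{km},\qquad \Gamma_j=\sum_{k<j}\beta_k,\qquad \Xi=\sum_{k,m}\xi_{km}^2 .
$$
With $d_0=d_{M-1}=0$, the coefficients satisfy
$$
\sum_mc_m=0,\qquad c_m=d_{m-1}-d_m,\qquad \sum_md_m=1,\qquad \sum_mc_m^2=\frac{12}{M(M-1)(M-2)}. \tag{S.2}
$$

### Supporting Propositions

**Proposition 1.** *The oscillation of $\widehat A-\Lambda$ over a subinterval of $[0,1]$ of length $d$ has norm at most $C(\eta d+\rho_0)$.*

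*Proof.* Let $q$ be the population density of $T^\circ$. By A4, $(1-\eta)\lambda S\le q\le\lambda S$. For a participant with $R=r$, the hazard of $T^\circ$ at $u>r$ is
$$
\lambda^\circ(u\mid r)=\frac{q(u)}{S(u)+\Pr(r<T_2\le u,\ D=0)} .
$$
The probability in the denominator is at most $\eta$, so $0\le\lambda(u)-\lambda^\circ(u\mid r)\le C\eta$.

Use the filtration generated by all the $R_i$ and the deaths entering $\widehat A$ up to the current age. Then $\widehat A-\Lambda$ is the sum of three terms:

- a martingale with predictable variation at most $L\int I(Y>0)/Y$;
- an integral whose integrand is bounded in absolute value by $C\eta$;
- the term $-\int I(Y=0)\lambda$.

For $u\le1$, $Y(u)$ is binomial with success probability at least $c\min(u,w)$. Both $E^*[I(Y>0)/Y]$ and $\Pr^*(Y=0)$ are at most
$$
2E^*\frac1{1+Y(u)}\le C\min\Big\{1,\frac1{n\min(u,w)}\Big\}.
$$
The integral of this bound over $(0,1]$ is at most $C\rho_0^2$. Apply Doob's inequality to the first term and the Cauchy-Schwarz inequality to the third. ∎

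**Proposition 2.** *Let $\widehat S$ be given by Step 2. Then*
$$
E^*\Xi+\sum_kE^*\beta_k^2+E^*\max_j\Gamma_j^2\le C\rho_2^2 . \tag{S.3}
$$
*For each cell $J\subset I_j$ there is a variable $\varepsilon_J\ge0$ with $\|\varepsilon_J\|\le C(\rho_1+\sqrt w\rho_2)$ such that, for all $a\in J$,*
$$
|\widehat S(a)-S(a)|\le C\{|\Gamma_j|+\min(\Xi,1)+\varepsilon_J\}, \tag{S.4}
$$
$$
|\widehat S(a)-S(a)-S(a)\Gamma_j|\le C\{\Gamma_j^2+\Xi+\varepsilon_J\}. \tag{S.5}
$$

*Proof.* There are $(M-1)/b$ counts, and $E^*\xi_{km}^2\le L^2/(nb^2)$. This bounds the first two terms of (S.3).

Given $R_1,\dots,R_n$, the $\beta_k$ involve disjoint sets of participants and so are independent. By (2), the conditional mean of $1+\xi_{km}$ is $(n\nu_k)^{-1}\sum_{i:R_i\in I_k}S(R_i)^{-1}$, which does not depend on $m$. Since $\sum_mc_m=0$, each $\beta_k$ has conditional mean zero. Doob's inequality completes (S.3).

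For a cell $J\subset I_j$, put $H_J=\int_Jh$ and
$$
\zeta_{J0}=\frac{\#\{i:R_i\in J\}}{nH_J}-1,\qquad
\zeta_{Jm}=\frac{\sum_iI(R_i\in J,\ T_{3i}\in I_{j+m})\,S(R_i)}{nH_JF_{j+m}}-1 .
$$
By (2), these have mean zero and variance at most $C/(n\ell b)$. Let $O_J$ be the oscillation of $\widehat A-\Lambda$ on the closure of $J$. Let $J_0$ be the first cell and set
$$
\varepsilon_J=O_J+O_{J_0}+\sum_{m=0}^{M-2}\big(|\zeta_{Jm}|+|\zeta_{J_0m}|\big).
$$
The bound on $\|\varepsilon_J\|$ follows from Proposition 1 and (S.1).

If $\Xi>1/4$ or $\varepsilon_J>1/2$, then (S.4) and (S.5) hold because $0\le\widehat S\le2$. Otherwise (3) is well defined on $J$, and
$$
Z_m(a)=F_{j+m}\,e^{\Lambda(a)}\,\frac{1+\zeta_{Jm}}{1+\zeta_{J0}}\,e^{\vartheta O_J}\quad\text{for some }|\vartheta|\le1 .
$$
The same formula, with $J_0$ in place of $J$, holds at age 0. Put $Q_j=\sum_md_m\log F_{j+m}$. The first sum in (3) is then within $C\varepsilon_J$ of $\Lambda(a)+Q_j-Q_0$.

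By (S.2), $\sum_mc_m\log E^*N_{km}=Q_{k+1}-Q_k$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the double sum in (3) is within $C\Xi$ of $Q_j-Q_0+\Gamma_j$. Therefore
$$
|\widehat\Lambda(a)-\Lambda(a)+\Gamma_j|\le C(\Xi+\varepsilon_J).
$$
The function $f(x)=\min(2,e^{-x})$ is 2-Lipschitz. For $x\ge0$ and all real $y$ it satisfies $|f(x-y)-e^{-x}(1+y)|\le Cy^2$. These two facts give (S.4) and (S.5). ∎

For the next proposition, put $p_i=\int_{s_i}^{x_i}h$ when $T_{1i}\le t$, and
$$
\psi_i=\chi_i\,I(T_{2i}-s_i>1/n)/p_i .
$$
Terms with $\chi_i=0$ are read as zero. We drop the index for a generic participant.

**Proposition 3.**

*(i) $E^*\psi\le e^L$ and $E^*\psi^2\le C(\ell^{-1}+\log n)\le Cn\rho_1^2$.*

*(ii) $E^*\sum_i|\chi_i/n_i-\psi_i/n|\le C\rho_1$.*

*(iii) For every Borel set $A\subset(-\infty,t]$,*
$$
0\le\Pr(T_1\in A)-E^*[\psi S(R)I(T_1\in A)]\le L(\eta\ell+1/n).
$$

*Proof.* In (1), the entry ages with $\chi=1$ range from $s$ to $\min(T_2,s+\ell)\le x$. Hence, for $g\ge0$,
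$$
E^*[\chi\,g(X)/p]\le e^L\,E[I(T_1\le t)\,g(X)]. \tag{S.6}
$$
By A1, $p\ge\min(T_2-s,\ell)/L$. By A2, the conditional density of $T_2-s$ given $T_1\le t$ and the value of $T_1$ is at most $L$ on $(0,1)$. Thus, on $\{T_1\le t\}$,
$$
E[p^{-1}I(T_2-s>1/n)\mid T_1]\le C(\ell^{-1}+\log n),\qquad E[p^{-1/2}\mid T_1]\le C\ell^{-1/2}. \tag{S.7}
$$
Part (i) follows from (S.6), (S.7) and (S.1).

For (ii), condition on $(X_i,R_i)$ with $\chi_i=1$. Then $n_i-1$ is binomial with parameters $n-1$ and $p_i$. Its conditional moments satisfy
$$
E^*(n_i-np_i)^2\le np_i+1,\qquad E^*n_i^{-2}\le2(np_i)^{-2}.
$$
It follows that $E^*|np_i/n_i-1|\le2(np_i)^{-1/2}$. This is the Cauchy-Schwarz inequality when $np_i\ge1$, and otherwise the left side is at most 1. By (S.6) and (S.7),
$$
E^*\sum_i\chi_i\Big|\frac1{n_i}-\frac1{np_i}\Big|\le C(n\ell)^{-1/2}.
$$
Inserting the indicator $I(T_{2i}-s_i>1/n)$ costs at most $Le^L/n$, again by (S.6).

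For (iii), formula (1) gives
$$
E^*[\psi S(R)I(T_1\in A)]=E\Big[I(T_1\in A,\ T_2-s>1/n)\,\frac1p\int_s^{\min(T_2,s+\ell)}h\Big].
$$
The normalized integral lies in $[0,1]$. It equals 1 unless $D=0$ and $T_2\le s+\ell$, an event of conditional probability at most $\eta L\ell$ given $T_1$. The event $T_2-s\le1/n$ has conditional probability at most $L/n$. ∎

### Main Proof of Theorem 2

Let $\bar G(t')=n^{-1}\sum_i\psi_iS(R_i)I(T_{1i}\le t')$. By symmetrization, $E^*\sup_{t'}|\bar G-E^*\bar G|$ is at most twice the expected supremum of the absolute value of the same sum with independent random signs attached. Order the terms by $T_{1i}$ and apply Doob's inequality conditionally on the data. This gives
$$
E^*\sup_{t'\le t}|\bar G(t')-E^*\bar G(t')|\le4(E^*\psi^2/n)^{1/2}\le C\rho_1 .
$$
Combining this with Proposition 3(ii), (iii) and $0\le\widehat S\le2$, we obtain
$$
\widehat G(t')-G(t')=\frac1n\sum_i\psi_iI(T_{1i}\le t')\{\widehat S(R_i)-S(R_i)\}+\mathcal R(t'),\qquad E^*\sup_{t'\le t}|\mathcal R(t')|\le C\rho_1 . \tag{S.8}
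$$

Suppose $\eta\le\rho_2$. Then $|\widehat S-S|\le|\widehat A-\Lambda|$, whose supremum has norm at most $C(\eta+\rho_0)$ by Proposition 1. Also $\|n^{-1}\sum_i\psi_i\|\le C$. By the Cauchy-Schwarz inequality, the sum in (S.8) contributes at most $C(\eta+\rho_0)$.

Suppose $\eta>\rho_2$. Then $w>n^{-1/3}$, so $\ell\ge cn^{-1/3}$ and
$$
E^*\psi^2/(n\ell)\le Cn^{-1/3}. \tag{S.9}
$$
Put $\Omega_J=n^{-1}\sum_i\psi_iI(R_i\in J)$. There are $1/\ell$ cells and $\sum_J\operatorname{Var}\Omega_J\le E^*\psi^2/n$. Hence
$$
\sum_J\|\Omega_J\|\le E^*\psi+\{E^*\psi^2/(n\ell)\}^{1/2}\le C. \tag{S.10}
$$
The sum in (S.8) is bounded, uniformly in $t'$, by $\sum_J\Omega_J\sup_J|\widehat S-S|$. By (S.3), (S.4) and $\min(\Xi,1)^2\le\Xi$, each supremum has norm at most $C(\rho_1+\rho_2)$. The Cauchy-Schwarz inequality and (S.10) finish the proof. ∎

## S3 Proof of Theorem 3

### Preliminaries

Let $k\ge0$ be bounded and put $K(u)=\int_0^{\max(u,0)}k$. To *add the death hazard $k$* to a law, draw an independent age $T_*$ with hazard $k$. If $T_*<T_2$, the person dies at $T_*$ and later events are erased. The added deaths are either all recorded or all unrecorded.

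This operation replaces $S$ by $Se^{-K}$ and $dG$ by $e^{-K}dG$. We take the population density of $R$ proportional to $he^K/S$, so that $h$ is unchanged.

Given $R=r$, participation now means that $T_*>r$ and that the original death age exceeds $r$. By independence, the original life course has the same conditional law as before, and $T_*$ is independent of it with hazard $k$ after $r$. In particular, **the law of the baseline data is unchanged**.

Let $P_0$ be the exponential law with $D\equiv1$. Let $P_k$ result from adding a hazard $0\le k\le1$ supported in $(0,t/2]$. Then $P_k$ satisfies A1–A3, since its death hazards are at most 2 and $\varphi\ge e^{-5}>1/150$. If the added deaths are unrecorded, a death at age $u$ is missed with probability $k(u)/\{1+k(u)\}$. So A4 holds when $k\le\eta$. In both versions,
$$
G_0(t)-G_k(t)=\int_0^te^{-2s}(1-e^{-K(s)})\,ds\ge cK(t/2). \tag{S.11}
$$

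### Supporting Proposition

Let $\mathrm{KL}$ be the Kullback-Leibler divergence of the law of one observation under $P_k$ from its law under $P_0$.

**Proposition 4.** *If the added deaths are unrecorded, then*
$$
\mathrm{KL}\le Cw\int_0^1\{K(r+Lw)-K(r)\}^2\,dr. \tag{S.12}
$$
*If they are recorded, then*
$$
\mathrm{KL}\le\int_0^1k(u)^2\min(u,Lw)\,du. \tag{S.13}
$$

*Proof.* Condition on $R=r$, $W$ and the baseline history, whose joint law is the same under both models. Let $\Pi_0$ and $\Pi_k$ be the conditional laws of the follow-up record.

For unrecorded deaths, $\Pi_k=(1-\gamma)\Pi_0+\gamma\Pi'$. Here $\gamma\le K(r+Lw)-K(r)$ is the probability that $T_*$ falls within follow-up, and $\Pi'$ is the law of the record erased after $T_*$ in that case.

On a record ending in a death, $d\Pi'/d\Pi_0\le1$. A record containing only a diagnosis at $s$ has density at most $e^{-2(s-r)}$ under $\Pi'$, and at least $e^{-2(s-r)-W}$ under $\Pi_0$. Thus $|d\Pi_k/d\Pi_0-1|\le e^L\gamma$ on nonempty records.

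Nonempty records have $\Pi_0$-probability at most $2W$. The probability of the empty record therefore changes by at most $2We^L\gamma$, and it is at least $e^{-2L}$ under $\Pi_0$. The chi-square divergence is consequently at most
$$
e^{2L}\gamma^2(2W+4W^2e^{2L})\le Cw\gamma^2 .
$$
It dominates the Kullback-Leibler divergence, which proves (S.12).

For recorded deaths, the record is a fully observed jump process whose death intensity changes from 1 to $1+k$. The divergence is the $P_k$-expectation of the integral of $(1+k)\log(1+k)-k\le k^2$ over the time at risk. The probability of being at risk at age $u$ is at most $\min(u,Lw)$. This proves (S.13). ∎

### Main Proof of Theorem 3

If two laws of the sample have divergence at most $C$, every test between them has one error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). By (S.11), any admissible $k$ with $n\,\mathrm{KL}\le C$ therefore gives the risk bound $cK(t/2)$. We make four choices.

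1. *Unrecorded deaths over a long range.* Take $k=\min(\eta,\rho_2)$ on $(0,t/2]$. By (S.12), $n\,\mathrm{KL}\le Cnw^3\rho_2^2=C$. The bound is $c\min(\eta,\rho_2)$.

2. *Unrecorded deaths near $R_L$.* If $nw\eta^2\ge1$, take $k=\eta$ on $(0,d]$, with $d=(t/2)(nw\eta^2)^{-1/3}$. The integrand in (S.12) vanishes for $r>d$ and is at most $\eta^2d^2$. So $n\,\mathrm{KL}\le Cnw\eta^2d^3\le C$, and the bound is $c\{\eta/(nw)\}^{1/3}$. If $nw\eta^2<1$, this quantity is below $c(nw)^{-1/2}$, which the next choice covers.

3. *Recorded deaths over a long range.* Take $k=(nw)^{-1/2}$ on $(0,t/2]$. By (S.13), $n\,\mathrm{KL}\le L$. The bound is $c(nw)^{-1/2}$.

4. *Recorded deaths near $R_L$.* If $n\ge(2/t)^4$, take $k(u)=\{u\sqrt{n\log n}\}^{-1}$ on $[n^{-1/2},t/2]$. Then $k\le1$, $n\,\mathrm{KL}\le1$ and $K(t/2)\ge\frac14\sqrt{(\log n)/n}$. For smaller $n$, the previous choice already gives a bound of this order.

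The largest of these bounds is at least $c\rho$, which proves (a).

For (b), multiply each $k$ by a small constant depending on $\alpha$, $L$ and $t$. The bounds in Proposition 4 are quadratic in $k$. By Pinsker's inequality, the total variation distance between the two sample laws can thus be made at most $(1-2\alpha)/2$. With $P_0$-probability at least $(1-2\alpha)/2$, the interval then contains both $G_0(t)$ and $G_k(t)$. Now use (S.11). ∎

## S4 Proof of Theorem 4

### Part (a)

All quantities refer to $P_n$, and Section S2 applies with $2L$ in place of $L$. Under (5), $\rho_2\to0$, $w\to0$ and $\rho_1=o(\rho_2)$. Step 2 is used for large $n$.

Substitute (S.5) into (S.8) at $t'=t$. By Proposition 2 and (S.10),
$$
\sum_J\Omega_J\varepsilon_J=o_P(\rho_2),\qquad \Big(\sum_J\Omega_J\Big)\Big(\max_j\Gamma_j^2+\Xi\Big)=O_P(\rho_2^2).
$$
Interchanging the sums over participants and blocks gives
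$$
\widehat G(t)-G_n(t)=\sum_k\widehat\mu_k\beta_k+o_P(\rho_2),\qquad \widehat\mu_k=\frac1n\sum_i\psi_iS_n(R_i)\,I\{R_i>(k+1)b\}.
$$
Put $\mu_k=E^*\widehat\mu_k$. By the Cauchy-Schwarz inequality, (S.3), (S.9) and $\ell\le b$,
$$
E^*\Big|\sum_k(\widehat\mu_k-\mu_k)\beta_k\Big|\le C\rho_2\{E^*\psi^2/(nb)\}^{1/2}=o(\rho_2).
$$

The sum $\sum_k\mu_k\beta_k$ is the average of $n$ independent copies of
$$
U_n=\sum_{k,m}\frac{\mu_kc_m}{\nu_kF_{k+m}}\,I(R\in I_k,\ T_3\in I_{k+m}).
$$
This variable has mean zero and is bounded by $Cw^{-2}$. Hence $|U_n|/(n\rho_2)\le C(nw)^{-1/2}\to0$, and Lindeberg's condition holds. The events in $U_n$ are disjoint, so the normalized variance is
$$
w^3E^*U_n^2=\Big(\frac wb\Big)^3\sum_kb\,\mu_k^2\sum_mc_m^2\,\frac{b^2}{\nu_kF_{k+m}} . \tag{S.14}
$$

Let $a=(k+1)b$. When $\psi>0$, we have $I(T_1\ge a)\le I(R>a)\le I(T_1>a-\ell)$. By Proposition 3(iii), $0\le\mu_k\le1$ and
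$$
\mu_{\lfloor u/b\rfloor}\to\{G(t)-G(u)\}_+
$$
at every continuity point $u\in(0,1)$ of $G$. For $k=\lfloor u/b\rfloor$ we also have $\nu_k/b\to h(u)/S(u)$ and $F_{k+m}/b\to\varphi(u)$. Finally, $w/b\to M$. By bounded convergence and (S.2), the limit of (S.14) is $M^2\sigma^2/\{(M-1)(M-2)\}$. ∎

### Part (b)

We use the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each real $\theta$, the sample log likelihood ratio of $P_{n,\theta}$ to $P_{n,0}$ is
$$
\theta\Delta_n-\theta^2\sigma^2/2+o_P(1),\qquad \Delta_n\xrightarrow dN(0,\sigma^2), \tag{S.15}
$$
under $P_{n,0}$, and that
$$
\rho_2^{-1}\{G_{n,\theta}(t)-G_{n,0}(t)\}\to-\theta\sigma^2 . \tag{S.16}
$$
Then every estimator sequence satisfies
$$
\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\ \Pr{}^*_{n,\theta}\big\{|\widetilde G_n-G_{n,\theta}(t)|>z\rho_2\big\}\ge\Pr\big(|N(0,\sigma^2)|>z\big).
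$$
By choosing a maximizing $\theta$ for each $n$, it suffices to construct such a family with $P_{n,\theta}\to P$ and $T_3=T_1$.

**Construction.** Put $\kappa=\rho_2$, $\pi=\kappa^{2/3}w$ and $v=\kappa^{1/3}w$. Define the continuous function
$$
g(u)=\frac{12\{G(t)-G(u)\}S(u)}{h(u)\varphi(u)}\quad(0\le u\le t),\qquad g(u)=0\quad(u>t).
$$
Let $\bar\varphi=(1-\pi)\varphi+\pi/4$.

First, replace a fraction $\pi$ of the population by people of the following kind. Each has a latent age $V$, uniform on $(0,2]$, and dies unrecorded at an age uniform on $(V,V+v)$. Independently of the death age given $V$, the person has $T_1=T_3=V$ with probability
$$
q_\theta(V)=\tfrac12+\theta\kappa w\,g(V)\bar\varphi(V)/\pi,
$$
and otherwise is never diagnosed. The mixture has onset density $\bar\varphi\,(1+\theta\kappa wg/2)$ on $(0,2]$. Its survival function $\bar S$ does not depend on $\theta$.

Second, add the unrecorded death hazard $k_\theta=\sqrt\kappa+\theta\kappa g$ on $(0,2]$, as in Section S3. Keep $h$ as the density of $R$ among participants. Call the result $P_{n,\theta}$.

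For fixed $\theta$ and large $n$, we have $q_\theta\in[0,1]$ and $k_\theta\ge0$. The added group makes up a fraction $O(\pi)$ of the cases at each onset age, and its death density is at most $1/v$. The hazards in A2 are therefore at most $L+O(\pi/v+\sqrt\kappa)=L+o(1)$. The functions $\varphi$, $S$ and $G$ change by $o(1)$ uniformly. Setting $P_{n,\theta}=P$ for the finitely many remaining $n$, we have $P_{n,\theta}\to P$.

**The target.** With $K_\theta=\int_0^\cdot k_\theta$,
$$
G_{n,\theta}(t)=(1-\pi)G(0)+\int_0^t\bar\varphi(s)\{1+\theta\kappa wg(s)/2\}\,e^{-K_\theta(s)}\,ds .
$$
Since $w\to0$, the left side of (S.16) converges to
$$
-\theta\int_0^t\varphi(s)\int_0^sg(u)\,du\,ds=-\theta\int_0^tg(u)\{G(t)-G(u)\}\,du=-\theta\sigma^2 .
$$

**The likelihood ratio.** An observation consists of $R=r$ and, if $T_1\le r+w$, the onset age $T_1=s$. There are three cases.

*Incident case, $r<s\le r+w$.* The conditional density of $s$ is
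$$
\bar\varphi(s)\{1+\theta\kappa wg(s)/2\}\,e^{K_\theta(r)-K_\theta(s)}/\bar S(r).
$$
By the uniform continuity of $g$, the likelihood ratio is, uniformly,
$$
1+\theta\kappa\,g(r)\{w/2-(s-r)\}+o(\kappa w).
$$
This case has conditional probability $O(w)$.

*Prevalent case, $s<r$.* The added hazard has no effect on the baseline data. The ratio equals 1 unless $\max(0,r-v)<s<r$. On that interval the density is bounded below, by A2 and A3, and it changes by $O(\kappa w)$. The ratio is thus $1+O(\kappa w)$ on a set of conditional probability $O(v)$.

*No observed diagnosis.* For $w<1/2$ this event contains $\{3/2<T_1\le2\}$, so its conditional probability is bounded below. By the first two cases, that probability changes by $O(\kappa w^2)$. The ratio is $1+O(\kappa w^2)$.

Write the likelihood ratio of one observation as $1+\Upsilon_n$. Then $\Upsilon_n=\theta f_n+e_n$, where
$$
f_n=\kappa\,g(R)\{w/2-(T_1-R)\}\,I(R<T_1\le R+w).
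$$
Since $n\kappa^2w^3=1$, the three cases give, under $P_{n,0}$,
$$
nE^*e_n^2=o(1)+O(v/w)+O(w)\to0,\qquad nE^*f_n^2\to\frac1{12}\int_0^t\frac{g^2h\varphi}{S}=\sigma^2 .
$$
Moreover $E^*\Upsilon_n=0$, and both $\Upsilon_n$ and $f_n$ tend to zero uniformly.

Put $\Delta_n=\sum_i(f_{ni}-E^*f_n)$. Lindeberg's theorem gives $\Delta_n\xrightarrow dN(0,\sigma^2)$. Chebyshev's inequality gives $\sum_i\Upsilon_{ni}=\theta\Delta_n+o_P(1)$ and $\sum_i\Upsilon_{ni}^2=\theta^2\sigma^2+o_P(1)$. Expanding $\sum_i\log(1+\Upsilon_{ni})$ yields (S.15). ∎
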